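# A Second-Moment Threshold for Learning Polynomial Models with α-loss

Claude

*Autonomous unpublished manuscript*

## Abstract

For $\alpha>1$, the $\alpha$-loss gives up convexity in exchange for robustness. We determine the computational price of this exchange for the logistic model with $d$ polynomial features of arbitrary degree, independent input bits, and arbitrary labels. The answer depends on which moment of the model's score is bounded, and it changes abruptly at the second. If the second moment is bounded, an improper learner attains excess $\alpha$-risk $\epsilon$ in time $d^{O(\epsilon^{-2/3}\log(1/\epsilon))}$, whatever the degree. For $\alpha=\infty$, the power $2/3$ is optimal. If only a moment of order $p<2$ is bounded, then for every $\alpha>1$ there is a fixed excess risk that no polynomial-time learner attains. The lower bounds follow from the hardness of noisy sparse parities, and they are unconditional for statistical queries. The second lower bound rests on a new fact about the Boolean cube: for every $p<2$, a parity of $K$ bits is the product of two Boolean functions, each close in $L_p$ to a polynomial of degree $o(K)$.

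## 1 Introduction

Sypherd et al. [1] proposed $\alpha$-loss, which originates in [2], as a tunable family of classification losses. It is the log-loss at $\alpha=1$, and its risk at $\alpha=\infty$ is the probability of error of a randomized classifier. In between, it coincides with the generalized cross entropy of [3]. For $\alpha>1$ the loss is bounded, which limits the influence of wrong labels and also destroys convexity. A central question of [1] is how much computation this costs.

The analysis in [1] assumes that the score $\langle\theta,x\rangle$ is bounded on every input. This is restrictive for rich models. With $d$ orthonormal $\pm1$-valued features and $\|\theta\|\le r$, the score has second moment at most $r^2$, but it can be as large as $r\sqrt d$. When the features are monomials, its tails can become heavier as the degree grows. We therefore ask how much control of the score is needed for learning with $\alpha$-loss to be tractable. For independent input bits, the answer is two moments.

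**Our Contributions:**

1. We give an algorithm that competes with every polynomial model whose score has a bounded second moment. It runs in time $d^{\tilde O(\epsilon^{-2/3})}$, with an exponent independent of the degree (Theorem 1).
2. We show that this exponent is optimal, up to the logarithm, for $\alpha=\infty$ (Theorem 2).
3. We show that for every $\alpha>1$ and $p<2$, a bounded $p$-th moment admits no finite exponent. For a large constant bound, no polynomial-time learner improves appreciably on a coin flip, even when the model has risk close to zero (Theorem 3).
4. We prove the two approximation theorems behind these results. A sigmoid of a polynomial has three derivatives' worth of noise stability under a second-moment bound alone (Theorem 4). Below the second moment, a polynomial of sublinear degree can encode a parity in the distribution of its values (Theorem 5).

### 1.1 Related Work

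The landscape of the $\alpha$-risk is studied in [1, 4], and that of well-specified non-convex models in [5]. For arbitrary labels, Shalev-Shwartz et al. [6] learn sigmoids of scores bounded by $L$ in time $\exp(O(L\log(L/\epsilon)))$. In our setting this is exponential in $\sqrt d$. Chandrasekaran et al. [7] replace boundedness by strictly sub-exponential tails, which polynomial scores generally lack. The bounds for polynomial threshold functions in [8] give an exponent of $d$ that grows with the degree.

Our algorithm follows the polynomial regression method of Kalai et al. [9]. Combined with the noise sensitivity argument of Klivans et al. [10], that method already yields the exponent $O(\epsilon^{-2})$ in our setting. We obtain $L_1$ approximations by smoothing and truncating, as in [11, 12]. The third-order estimate that produces the optimal power is new.

Daniely [13] proved hardness of agnostically learning halfspaces using low-degree polynomials that agree with a parity on most inputs. Related bounds hold for a single neuron [14], including with isotropic features and weights of norm $\mathrm{poly}(d)$ [15]. These results do not keep the moments of the score bounded, which is the difficulty addressed by Theorem 5. Our reduction from sparse parities is that of [16, 17].

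Polynomial inequalities in $L_p$ on the cube are studied in [18], and a different failure of $L_2$ behavior for $p<2$ is reported in [19]. Our proofs use neither.

## 2 α-loss and the Polynomial Logistic Model

Fix $\alpha\in(1,\infty]$, and let $\beta=1-1/\alpha$ and $\sigma(z)=1/(1+e^{-z})$. The margin-based $\alpha$-loss is
$$\ell(z)=\frac{1-\sigma(z)^\beta}{\beta},\qquad z\in[-\infty,\infty].$$
It is $1$-Lipschitz and decreases from $1/\beta$ to $0$. A score function $f$ has $\alpha$-risk $R(f)=\mathbb E\,\ell(Yf(X))$. The coin flip $f=0$ has risk $\ell(0)$.

Let $\varphi(z)=(\ell(-z)-\ell(z))/2$. This function is odd and strictly increasing, with range $[-B,B]$ for $B=1/(2\beta)$. The next proposition is an instance of the canonical link of a proper loss [20].

**Proposition 1.** *There is a convex, nonincreasing, $2$-Lipschitz function $\lambda:\mathbb R\to\mathbb R_+$ such that $\ell(yz)=\lambda(y\varphi(z))$ for $y\in\{\pm1\}$. In particular, $\ell(z)+\ell(-z)\ge2\ell(0)$.*

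*Proof.* On $[-B,B]$ put $\lambda=\ell\circ\varphi^{-1}$. Since $\ell'(z)=-\sigma(z)^\beta\sigma(-z)$, we have $\lambda'(\varphi(z))=-2\sigma(-z/\alpha)$. This is nondecreasing in $z$ and lies in $[-2,0]$. Extend by $\lambda(u)=0$ for $u>B$ and $\lambda(u)=-2u$ for $u<-B$. ∎

Throughout, $X\in\{\pm1\}^n$ has independent coordinates with unknown biases. The label $Y\in\{\pm1\}$ depends on $X$ arbitrarily.

**Definition 1.** The *polynomial logistic model* of degree $m\ge1$ consists of the soft classifiers $\sigma(Q(x))$ with $\deg Q\le m$. It has $d=\sum_{j\le m}\binom nj$ parameters. For $p\ge1$ and $r>0$, let
$$\mathrm{OPT}_p=\inf\{R(Q):\ \deg Q\le m,\ \|Q(X)\|_p\le r\}.$$

When $X$ is uniform, the monomials are isotropic features. The constraint for $p=2$ is then the usual constraint $\|\theta\|\le r$ on the coefficients.

A learner may output any score function $f$ that can be evaluated within its time bound. It has *excess risk* $\epsilon$ if $\mathbb E R(f)\le\mathrm{OPT}_p+\epsilon$ for all distributions as above. Its *cost* is its running time.

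A statistical query (SQ) learner sees only expectations of $[-1,1]$-valued functions, up to an adversarial tolerance. Its cost is the larger of the number of queries and the inverse tolerance.

**Definition 2.** For fixed $\alpha$ and $r$, the *exponent* $\kappa_p(\epsilon)$ is the infimum of those $\kappa$ such that, for every $m$, some learner has excess risk $\epsilon$ and cost $O(d^\kappa)$. The implied constant may depend on $m$, and $\inf\emptyset=\infty$.

Our lower bounds on running time use the following standard assumption (see [16, 17]). **For SQ learners, they hold without any assumption.**

**Assumption 1.** For every $\eta\in(0,1/2)$ there is $c>0$ such that the following holds for all large $K$. Given uniform $x\in\{\pm1\}^n$ with labels $\prod_{i\in I}x_i$, each flipped independently with probability $\eta$, no algorithm with running time $O(n^{cK})$ recovers every set $I$ of size $K$ with probability $2/3$.

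## 3 Main Results

### 3.1 The Threshold at the Second Moment

**Theorem 1.** *For every $\alpha\in(1,\infty]$ and $r>0$ there is a constant $C$ with the following property. For all $n$, $m$ and $\epsilon\in(0,1/2)$, Algorithm 1, with suitable $K$ and $M$, returns $f$ with $\mathbb ER(f)\le\mathrm{OPT}_2+\epsilon$ in time*
$$d^{\,C\epsilon^{-2/3}\log(1/\epsilon)}.$$

**Algorithm 1** Regression in the canonical link

1. **Input:** a degree $K$, examples $(x_i,y_i)_{i\le M}$, and a convex piecewise linear $\tilde\lambda$ with $\lambda\le\tilde\lambda\le\lambda+\epsilon/4$.
2. By linear programming, minimize $\sum_i\tilde\lambda(y_iP(x_i))$ over polynomials $P$ of degree at most $K$.
3. **Return** $f=\varphi^{-1}\circ\bar P$, where $\bar P$ is the minimizer clipped to $[-B,B]$.

The exponent must depend on $\epsilon$. For the probability of error, Theorem 1 has the right power.

**Theorem 2.** *Let $r>0$. For every $\alpha>1$, $\kappa_2(\epsilon)\to\infty$ as $\epsilon\to0$. For $\alpha=\infty$, $\kappa_2(\epsilon)=\Omega(\epsilon^{-2/3})$.*

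Any moment of lower order destroys tractability.

**Theorem 3.** *Let $\alpha\in(1,\infty]$.*

*(a) For every $\epsilon>0$ there is $r_0$ such that the following holds for all $r\ge r_0$, $p\in[1,2)$ and $\kappa<\infty$. For some degree $m$, no learner of cost $O(d^\kappa)$ achieves $\mathbb ER(f)\le\ell(0)-\epsilon$ on all distributions with uniform $X$ and $\mathrm{OPT}_p\le\epsilon$.*

*(b) For every $r>0$ there is $\epsilon_0>0$ such that $\kappa_p(\epsilon_0)=\infty$ for all $p\in[1,2)$.*

Note that $\epsilon_0$ does not depend on $p$. At this single accuracy, the exponent is finite for all $p\ge2$ and infinite for all $p<2$. Theorem 1 is proved in Appendix B, and Theorems 2 and 3 in Appendix D.

### 3.2 Polynomial Approximation on Both Sides of the Threshold

The algorithm relies on the following result, proved in Appendix A.

**Theorem 4.** *Let $\phi\in C^3(\mathbb R)$ satisfy $|\phi|,|\phi'|\le A$ and $|\phi''(z)|,|\phi'''(z)|\le A/(1+z^2)$. Let $\deg Q\le m$ and $\|Q\|_2\le r$. For every $\delta\in(0,1]$ and integer $K\ge1$, some polynomial $P$ of degree at most $K$ satisfies*
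$$\|\phi(Q)-P\|_1\le CA\big[(r+r^2)\,\delta^{3/2}+e^{-\delta K/m}\big],$$
*where $C$ is an absolute constant.*

A direct Taylor expansion to this order would need a third moment of the increments of $Q$. We avoid it by a discrete integration by parts, in the manner of the Gagliardo–Nirenberg inequality.

Hardness relies on the next result, proved in Appendix C.

**Theorem 5.** *Let $p\in[1,2)$ and $\delta,\zeta>0$. Let $q\ge2$ be a power of two, and let $F:\mathbb Z_q\to\mathbb R$ have mean zero. For arbitrarily large $K$ there exist, on some uniform Boolean cube, a parity $\chi$ of $K$ bits, a uniform $\mathbb Z_q$-valued function $U$ independent of $\chi$, and a real polynomial $Q$ such that*
$$\deg Q\le\delta K\qquad\text{and}\qquad\|Q-\chi F(U)\|_p\le\zeta .$$
*With the same $U$, the function $F(U)$ has such an approximation as well.*

For $q=2$, this gives the factorization $\chi=(-1)^U\cdot\chi(-1)^U$ stated in the abstract. In general, the margin $\chi Q$ can be given nearly any distribution of mean zero. The condition on the mean is necessary, since $\mathbb E\chi Q=0$ whenever $\deg Q<K$.

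The proof has two stages. Splitting the $K$ bits in half factors the parity with $\delta=1/2$. For $p<2$, an oscillating function can be approximated with a degree below its Fourier degree, and we use this saving to get some $\delta<1/2$. A construction on a grid then replaces $\delta$ by $3\delta^2-2\delta^3$, and iteration drives $\delta$ to zero.

## 4 Concluding Remarks

For polynomial logistic models with independent input bits, the robustness of $\alpha>1$ has a polynomial computational price at each fixed accuracy if the score has a bounded second moment. No lower moment suffices.

Two questions remain open. First, Theorem 1 uses independence of the inputs, and we do not know whether it has an analogue for arbitrary isotropic features. Second, we prove that the power $2/3$ is optimal only for $\alpha=\infty$. The optimal power for finite $\alpha$ may be smaller.

## References

[1] T. Sypherd, M. Diaz, H. Laddha, L. Sankar, P. Kairouz, and G. Dasarathy, "A tunable loss function for classification," 2019.

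[2] J. Liao, O. Kosut, L. Sankar, and F. P. Calmon, "A tunable measure for information leakage," ISIT, 2018.

[3] Z. Zhang and M. Sabuncu, "Generalized cross entropy loss for training deep neural networks with noisy labels," NeurIPS, 2018.

[4] T. Sypherd, M. Diaz, L. Sankar, and G. Dasarathy, "On the α-loss landscape in the logistic model," arXiv:2006.12406.

[5] S. Mei, Y. Bai, and A. Montanari, "The landscape of empirical risk for nonconvex losses," Ann. Statist., 2018.

[6] S. Shalev-Shwartz, O. Shamir, and K. Sridharan, "Learning kernel-based halfspaces with the 0-1 loss," SIAM J. Comput., 2011.

[7] G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, and K. Stavropoulos, "Smoothed analysis for learning concepts with low intrinsic dimension," COLT, 2024.

[8] D. Kane, "The correct exponent for the Gotsman–Linial conjecture," Comput. Complexity, 2014.

[9] A. Kalai, A. Klivans, Y. Mansour, and R. Servedio, "Agnostically learning halfspaces," SIAM J. Comput., 2008.

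[10] A. Klivans, R. O'Donnell, and R. Servedio, "Learning intersections and thresholds of halfspaces," JCSS, 2004.

[11] V. Feldman, P. Kothari, and J. Vondrák, "Tight bounds on $\ell_1$ approximation and learning of self-bounding functions," arXiv:1404.4702.

[12] L. Pesenti, L. Slot, and M. Wiedmer, "Agnostic learning in (almost) optimal time via Gaussian surface area," arXiv:2603.06027.

[13] A. Daniely, "Complexity theoretic limitations on learning halfspaces," STOC, 2016.

[14] I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren, "Hardness of learning a single neuron with adversarial label noise," AISTATS, 2022.

[15] A. Gollakota, P. Gopalan, A. Klivans, and K. Stavropoulos, "Agnostically learning single-index models using omnipredictors," arXiv:2306.10615.

[16] A. Klivans and P. Kothari, "Embedding hard learning problems into Gaussian space," RANDOM, 2014.

[17] S. Goel, S. Karmalkar, and A. Klivans, "Time/accuracy tradeoffs for learning a ReLU with respect to Gaussian marginals," arXiv:1911.01462.

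[18] A. Eskenazis and P. Ivanisvili, "Polynomial inequalities on the Hamming cube," Probab. Theory Relat. Fields, 2020.

[19] "A counterexample to Mendel–Naor heat smoothing for $1<p<2$," arXiv:2612.36345.

[20] M. Reid and R. Williamson, "Composite binary losses," JMLR, 2010.

[21] A. van der Vaart and J. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[22] D. Lubinsky, "A survey of weighted polynomial approximation with exponential weights," Surv. Approx. Theory, 2007.

[23] M. Abramowitz and I. Stegun, *Handbook of Mathematical Functions*, 1964, §22.14.

# Appendices

## A Proof of Theorem 4

By scaling, assume $A=1$. Put $t=\delta/m$. Let $\mathcal S$ and $\mathcal T$ be random maps, independent of each other and of $X$. Each overwrites every coordinate, independently with probability $t$, by a fresh sample.

Let $Tf(x)=\mathbb Ef(\mathcal Sx)$. In the orthogonal decomposition of $L_2$ by degree, $T$ multiplies level $k$ by $\rho_k=(1-t)^k$. For $k\le m$ we have $1-\rho_k\le\delta$. We will show that
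$$\|(I-T)^2\phi(Q)\|_1\le C(r+r^2)\delta^{3/2}.\tag{1}$$
This suffices. Indeed, $\phi(Q)=(I-T)^2\phi(Q)+(2T-T^2)\phi(Q)$, and the part of the last term above level $K$ has $L_2$ norm at most $2e^{-tK}$. Take $P$ to be the rest of that term.

### A.1 Increments of $Q$

Let $a=Q(X)$ and define
$$u=Q(\mathcal SX)-a,\qquad v=Q(\mathcal TX)-a,\qquad w=Q(\mathcal T\mathcal SX)-a-u-v .$$
Given $X$, the variables $u$ and $v$ are i.i.d. Write $\bar u=\mathbb E[u|X]$ and $s(X)=\mathbb E[u^2|X]^{1/2}$.

**Lemma 1.** *We have*
$$\|s\|_2=\|u\|_2\le\sqrt{2\delta}\,r,\qquad\|\bar u\|_2\le\delta r,\qquad\|\mathbb E[w|X]\|_2\le\delta^2r,\qquad\|w\|_2\le2\delta r.$$

*Proof.* The first three bounds follow from $\|u\|_2^2=2\langle Q,(I-T)Q\rangle$, $\bar u=(T-I)Q$ and $\mathbb E[w|X]=(I-T)^2Q$.

For the last, take any two of the points $X,\mathcal SX,\mathcal TX,\mathcal T\mathcal SX$. Independently in each coordinate, they either share a sample or have independent samples. The probability of sharing is

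- $1-t$ for $(X,\mathcal SX)$, $(X,\mathcal TX)$ and $(\mathcal SX,\mathcal T\mathcal SX)$;
- $(1-t)^2$ for $(X,\mathcal T\mathcal SX)$ and $(\mathcal SX,\mathcal TX)$;
- $1-t+t^2$ for $(\mathcal TX,\mathcal T\mathcal SX)$.

Hence the squared norm of level $k$ of $Q$ enters $\|w\|_2^2$ with the factor
$$4+4\rho_k^2-6\rho_k-2(1-t+t^2)^k\le4(1-\rho_k)^2.\qquad∎$$

Let $b=(1+|a|)/4$, $g(u)=\min\{u^2/b^2,1\}$ and $\bar g=\mathbb E[g(u)|X]$. The next lemma substitutes for a third moment.

**Lemma 2.** $\mathbb E[s\bar g]\le Cr^2\delta^{3/2}$.

*Proof.* Let $\Psi(z)=z/(1+|z|)$, so that $|\Psi|\le1$ and $\Psi'(z)=(1+|z|)^{-2}$. Then
$$u\big(\Psi(a+u)-\Psi(a)\big)\ge\frac{u^2}{(4b+|u|)^2}\ge\frac{g(u)}{25}.$$
Put $X'=\mathcal SX$. The pair $(X,X')$ is exchangeable, and exchanging it negates $u$. Thus $\mathbb E[s(X)u\Psi(a+u)]=-\mathbb E[s(X')u\Psi(a)]$, and
$$\begin{aligned}\tfrac1{25}\mathbb E[s\bar g]&\le-2\,\mathbb E[s(X)\bar u\Psi(a)]-\mathbb E[(s(X')-s(X))u\Psi(a)]\\&\le2\|s\|_2\|\bar u\|_2+\|s(X')-s(X)\|_2\|u\|_2 .\end{aligned}$$
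Given $(X,X')$, the numbers $s(X)$ and $s(X')$ are the $L_2$ norms over $\mathcal T$ of $v$ and $v+w$. By the triangle inequality, $\|s(X')-s(X)\|_2\le\|w\|_2$. Lemma 1 completes the proof. ∎

### A.2 Proof of (1)

We have $(I-T)^2\phi(Q)=\mathbb E[D_1+D_2\,|\,X]$, where
$$\begin{aligned}D_1&=\phi(a+u+v+w)-\phi(a+u+v),\\D_2&=\phi(a+u+v)-\phi(a+u)-\phi(a+v)+\phi(a).\end{aligned}$$
Since $|D_1-\phi'(a)w|\le|w|(|u|+|v|+|w|)$, Lemma 1 and the Cauchy–Schwarz inequality give
$$\|\mathbb E[D_1|X]\|_1\le\delta^2r+Cr^2\delta^{3/2}.$$

For $D_2$, let $\tilde u=u\mathbf 1\{|u|\le b\}$, and define $\tilde v$ likewise. We claim that
$$|D_2-\phi''(a)\tilde u\tilde v|\le2|u|g(v)+2|v|g(u).\tag{2}$$
For $z\in[a-2b,a+2b]$ we have $1+|z|\ge2b$, so $|\phi''(z)|,|\phi'''(z)|\le b^{-2}$. If $|u|,|v|\le b$, then (2) follows from $D_2=\int_0^u\int_0^v\phi''(a+x+y)\,dy\,dx$. If $|v|>b$, then $\tilde v=0$, $g(v)=1$ and $|D_2|\le2|u|$. The case $|u|>b$ is symmetric.

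By (2) and conditional independence,
$$|\mathbb E[D_2|X]|\le|\phi''(a)|\,\mathbb E[\tilde u|X]^2+4s\bar g.$$
Where $s\ge1$, the first term is at most $b^{-2}\mathbb E[\tilde u^2|X]\le\bar g\le s\bar g$. Where $s<1$, we use
$$|\mathbb E[\tilde u|X]|\le|\bar u|+s\,\mathbb P(|u|>b\,|\,X)^{1/2}\le|\bar u|+s\sqrt{\bar g},$$
so the first term is at most $2\bar u^2+2s\bar g$. In both cases $|\mathbb E[D_2|X]|\le2\bar u^2+6s\bar g$. Lemmas 1 and 2 now give (1). ∎

## B Proof of Theorem 1

The first three derivatives of $\varphi$ are $O(e^{-\beta|z|})$. Theorem 4 therefore applies to $\varphi$, with $A$ depending only on $\alpha$. Take $\delta$ to be a small multiple of $\epsilon^{2/3}$, and $K=hm$ for a suitable integer $h=O(\epsilon^{-2/3}\log(1/\epsilon))$. Then every feasible $Q$ has a polynomial $P_Q$ of degree at most $K$ with $\|\varphi(Q)-P_Q\|_1\le\epsilon/4$.

A set of at most $hm$ variables is a union of $h$ sets of at most $m$ variables. So the polynomials of degree at most $K$ form a space of dimension $D\le d^h$.

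For any such polynomial $P$, the loss of $\varphi^{-1}\circ\bar P$ at $(x,y)$ is $\min\{\lambda(yP(x)),1/\beta\}$. This is a fixed monotone function of $yP(x)$, so the class of these losses has pseudo-dimension at most $D$. For a $[0,1/\beta]$-valued class of pseudo-dimension $D$, the expected uniform deviation of empirical means is $O(\beta^{-1}\sqrt{D/M})$ [21]. It is at most $\epsilon/4$ for some $M=O(D/\epsilon^2)$.

Let $\hat P$ be the minimizer in Algorithm 1. For every feasible $Q$, Proposition 1 gives
$$\mathbb ER(f)\le\mathbb E\,\frac1M\sum_i\tilde\lambda(y_i\hat P(x_i))+\frac\epsilon4\le\mathbb E\tilde\lambda(YP_Q(X))+\frac\epsilon4\le R(Q)+\epsilon .$$
The function $\tilde\lambda$ needs $O(1/\epsilon)$ pieces, so the running time is $\mathrm{poly}(D,n,1/\epsilon)=d^{O(h)}$. ∎

## C Proof of Theorem 5

Fix $p\in[1,2)$ and constants $p/2<b_0<b_1<1$. In this appendix all bits are uniform, and polynomials may be complex.

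We use one fact repeatedly. Suppose the pairs $(f_k,P_k)$, $k\le M$, depend on disjoint sets of bits, with $|f_k|=1$ and $\|f_k-P_k\|_p\le\zeta$. Expanding the product and using independence gives
$$\Big\|\prod_kf_k-\prod_kP_k\Big\|_p\le(1+\zeta)^M-1.\tag{3}$$

We consider functions of $N$ *main* bits, whose product is $\chi$, and of finitely many *auxiliary* bits. Such a function is *$(\delta,\zeta)$-simple* if it is within $\zeta$ in $L_p$ of a polynomial whose degree in the main bits is at most $\delta N$. Write $e_q(k)=e^{2\pi ik/q}$.

**Definition 3.** A number $\delta$ is *admissible* if, for every power of two $q\ge2$ and every $\zeta>0$, there are $N$ and a $\mathbb Z_q$-valued function $U$ such that:

- $U$ is uniform for every fixed value of the main bits;
- $e_q(jU)$ and $\chi e_q(jU)$ are $(\delta,\zeta)$-simple for all nonzero $j\in\mathbb Z_q$.

### C.1 A Saving in Degree

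The first bound below reflects a classical feature of weighted approximation [22]. We include a proof.

**Lemma 3.** *Let $S=\xi_1+\dots+\xi_M$, and fix $\tau>0$ with $\sin^2\tau>b_1\tau^2$. As $M\to\infty$, the function $e^{i\tau S}$ is $(b_0\tau^2,o(1))$-simple, and $e^{i\tau S}\prod_k\xi_k$ is $(1-b_1\tau^2,o(1))$-simple.*

*Proof.* The second function equals $\prod_k(\xi_k\cos\tau+i\sin\tau)$. Its Fourier weight is distributed over degrees as $\mathrm{Binomial}(M,\cos^2\tau)$. Truncating at degree $(1-b_1\tau^2)M$ therefore has $L_2$ error $o(1)$.

For the first function, choose $\nu\in(p/2,b_0)$. Put $z=S/\sqrt{\nu M}$ and $\omega=\tau\sqrt{\nu M}$. The generating function of the Hermite polynomials gives
$$e^{i\tau S}=e^{-\omega^2/2}\sum_{k\ge0}\frac{(i\omega)^k}{k!}\mathrm{He}_k(z).$$
Cramér's inequality [23] implies $|\mathrm{He}_k(z)|\le2\sqrt{k!}\,e^{z^2/4}$. So dropping the terms with $k>b_0\tau^2M=(b_0/\nu)\omega^2$ causes an error of at most
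$$2e^{z^2/4}\sum_{k>(b_0/\nu)\omega^2}\sqrt{\pi_k},\qquad\text{where }\ \pi_k=\frac{e^{-\omega^2}\omega^{2k}}{k!}.$$
Consecutive terms of this sum have ratio at most $\sqrt{\nu/b_0}<1$. Its first term tends to zero by the law of large numbers for the Poisson distribution. Hence the sum is $o(1)$.

Finally, $\mathbb Ee^{tS^2/M}\le(1-2t)^{-1/2}$ for $0\le t<1/2$. Since $p/(4\nu)<1/2$, the norm $\|e^{z^2/4}\|_p$ is bounded uniformly in $M$. ∎

### C.2 Getting Below One Half

**Lemma 4.** *Every $\delta>b_0/(b_0+b_1)$ is admissible. In particular, some $\delta<1/2$ is admissible.*

*Proof.* **Step 1: constructing an angle.** Fix an integer $J$. Choose $\tau>0$ so small that, for $1\le j\le J$ and $t_j=j^2\tau^2$, we have $\sin^2(j\tau)>b_1t_j$ and $(b_0+b_1)t_j<1$. Starting from $(A_j,B_j)=(1,0)$, iterate
$$A_j'=A_j-b_1t_j(A_j-B_j),\qquad B_j'=B_j+b_0t_j(A_j-B_j).$$
The difference $A_j-B_j$ stays positive and decays geometrically, while $b_0A_j+b_1B_j=b_0$ throughout. So both sequences tend to $b_0/(b_0+b_1)$.

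We claim the following at every stage. For every $\zeta>0$ there is a real function $\Theta$ on some cube $\{\pm1\}^N$ such that, for $1\le j\le J$,
$$\chi e^{ij\Theta}\text{ is }(A_j,\zeta)\text{-simple},\qquad e^{ij\Theta}\text{ is }(B_j,\zeta)\text{-simple}.$$
Initially, $N=1$ and $\Theta=0$ work.

For the inductive step, first use Lemma 3 to choose $M$ so that both of its approximations, for all frequencies $j\tau$ with $j\le J$, have error at most $\zeta/2$. Then take $M$ independent copies $(\Theta_k,\chi_k)$ from the current stage, with an error $\zeta'$ to be chosen. Set
$$\Theta'=\sum_k\Theta_k+\tau\sum_k\chi_k,\qquad\chi'=\prod_k\chi_k .$$
The $\chi_k$ are independent uniform bits, and $\prod_ke^{ij\Theta_k}$ has modulus one. Hence $e^{ij\Theta'}$ and $\chi'e^{ij\Theta'}$ are within $\zeta/2$ of linear combinations of the products
$$\prod_{k\in V}\chi_ke^{ij\Theta_k}\prod_{k\notin V}e^{ij\Theta_k}.$$
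Here $|V|/M\le b_0t_j$ for the first function and $|V|/M\le1-b_1t_j$ for the second. The coefficients do not depend on $\zeta'$.

Replace each factor by its approximating polynomial. By (3), the added error is at most $\zeta/2$ if $\zeta'$ is small enough. The resulting degree is at most
$$MN\Big(B_j+\frac{|V|}M(A_j-B_j)\Big).$$
This is at most $MNB_j'$ for the first function and $MNA_j'$ for the second, which proves the claim.

Run the iteration until every $A_j\le\delta$, and take complex conjugates for negative $j$. We conclude that for all $J$ and $\zeta'>0$, some $\Theta$ makes $e^{ij\Theta}$ and $\chi e^{ij\Theta}$ $(\delta,\zeta')$-simple for $1\le|j|\le J$.

**Step 2: discretizing the angle.** Fix $q$ and $\zeta$. For nonzero $j\in\mathbb Z_q$, the function $\psi_j(\theta)=e_q(j\lfloor q\theta/2\pi\rfloor)$ is $2\pi$-periodic with mean zero. Choose $J$ so that the Fourier partial sums $\psi_j^J$ satisfy $\sum_j\|\psi_j-\psi_j^J\|_2^2\le\zeta^2/4$ under the uniform measure on the circle.

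These partial sums have no constant term. By Step 1 with $\zeta'$ small, some $\Theta$ makes $\psi_j^J(\Theta+\theta)$ and $\chi\psi_j^J(\Theta+\theta)$ $(\delta,\zeta/2)$-simple for every shift $\theta$. Averaging over $\theta$, we find a shift with
$$\sum_j\|(\psi_j-\psi_j^J)(\Theta+\theta)\|_2^2\le\zeta^2/4 .$$
Let $W$ be uniform on $\mathbb Z_q$, generated by auxiliary bits, and put $U=\lfloor q(\Theta+\theta)/2\pi\rfloor+W \bmod q$. Then $e_q(jU)=e_q(jW)\psi_j(\Theta+\theta)$, so $U$ satisfies Definition 3. ∎

### C.3 Amplification

**Lemma 5.** *If $\delta\le1/2$ is admissible, then so is $3\delta^2-2\delta^3$.*

*Proof.* Fix $q$ and $\zeta$. First apply Definition 3 with this $q$ and an error $\zeta_1$ satisfying $(1+\zeta_1)^2-1\le\zeta/2$. This gives a function $U$ of $M$ main bits and some auxiliary bits.

Next apply it with $q=2$ and an error $\zeta_2$ to be chosen. This gives a function $U_0$ with $N$ main bits and parity $\chi$. The functions $a=(-1)^{U_0}$ and $b=\chi a$ are independent uniform bits. Both are $(\delta,\zeta_2)$-simple, and $ab=\chi$.

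Place independent copies $(a_{kl},b_{kl})$ on an $M\times M$ grid. Define the row and column products
$$\rho_k=\prod_la_{kl},\qquad\gamma_l=\prod_kb_{kl}.$$
These are $2M$ independent uniform bits. Their product is the parity $\chi^*$ of all $M^2N$ main bits. Let
$$U^*=U(\rho)+U(\gamma),$$
where each summand uses its own fresh auxiliary bits. Then $U^*$ is uniform for every value of the main bits.

For $j\ne0$ we have
$$\begin{aligned}e_q(jU^*)&=e_q(jU(\rho))\cdot e_q(jU(\gamma)),\\ \chi^*e_q(jU^*)&=\Big(e_q(jU(\rho))\prod_k\rho_k\Big)\Big(e_q(jU(\gamma))\prod_l\gamma_l\Big).\end{aligned}$$
By (3), each is within $\zeta/2$ of a linear combination of monomials
$$\prod_{k\in V}\rho_k\prod_{l\in V'}\gamma_l,\qquad|V|,|V'|\le\delta M,$$
multiplied by monomials in the fresh auxiliary bits. The coefficients do not depend on $\zeta_2$.

In such a monomial, the cell $(k,l)$ contributes

- $a_{kl}$ if $k\in V$ and $l\notin V'$;
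- $b_{kl}$ if $k\notin V$ and $l\in V'$;
- its full parity, of degree $N$, if $k\in V$ and $l\in V'$;
- $1$ otherwise.

Replace the contributions of the first two kinds by their approximating polynomials. By (3), the added error is at most $\zeta/2$ if $\zeta_2$ is small enough. With $x=|V|/M$ and $y=|V'|/M$, the degree in the main bits is at most
$$M^2N\,\big[\delta(x+y-2xy)+xy\big].$$
The bracket is nondecreasing in each variable on $[0,1/2]^2$. At $x=y=\delta$ it equals $3\delta^2-2\delta^3$. ∎

### C.4 Completing the Proof

Starting below $1/2$, the iterates of $\delta\mapsto3\delta^2-2\delta^3$ decrease to zero. By Lemmas 4 and 5, every positive number is admissible.

Take $U$ from Definition 3 for $\delta/2$ and a sufficiently small error. Since $F$ has mean zero, it is a linear combination of the characters $e_q(j\,\cdot)$ with $j\ne0$. So $F(U)$ and $\chi F(U)$ are $(\delta/2,\zeta)$-simple. Taking real parts does not increase the errors.

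Finally, replace each main bit by a product of $h$ fresh bits. This preserves all joint distributions and makes $\chi$ a parity of $K=hN$ bits. If there are $n_0$ auxiliary bits, the total degree is at most $\delta K/2+n_0$. This is at most $\delta K$ for all large $h$. ∎

## D Proofs of Theorems 2 and 3

### D.1 The Reduction

Fix $\eta\in(0,1/2)$, and let $c=c(\eta)\le1/3$ satisfy Assumption 1. In the SQ model, take $c=1/3$. For $I\subset[n]$ of size $K$, let $\mathcal D_I$ be the following distribution. The input is uniform on $\{\pm1\}^{n+n_0}$, and the label is $\prod_{i\in I}x_i$ flipped with probability $\eta$. The numbers $K$ and $n_0$ stay fixed as $n\to\infty$.

**Lemma 6.** *Let $K$ be sufficiently large in terms of $\eta$, and let $\Delta>0$. No learner of cost $O(n^{cK-2})$ achieves $\mathbb ER(f)\le\ell(0)-\Delta$ under every $\mathcal D_I$.*

*Proof.* Let $\mathcal D_0$ have a uniform input and an independent uniform label. By Proposition 1, every $f$ has risk at least $\ell(0)$ under $\mathcal D_0$.

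*Running time.* Resampling coordinate $i$ in every example turns $\mathcal D_I$ into $\mathcal D_0$ if $i\in I$. Otherwise it leaves $\mathcal D_I$ unchanged. Run the learner $O(\log n)$ times on resampled data, stopping it at its time bound, and evaluate each output on one fresh resampled example. The resulting losses are i.i.d. and lie in $[0,1/\beta]$. By Hoeffding's inequality, their average decides whether $i\in I$ with error probability at most $1/(3n)$. Testing every $i$ recovers $I$ in time $O(n^{cK})$, contrary to Assumption 1.

*Statistical queries.* For a query $\psi$, the difference between its expectations under $\mathcal D_I$ and $\mathcal D_0$ is $1-2\eta$ times the Fourier coefficient at $I$ of $(\psi(x,1)-\psi(x,-1))/2$. By Parseval's identity, its magnitude exceeds $\tau$ for at most $\tau^{-2}$ sets $I$.

Fix the coins of a learner of cost $L$, and answer every query according to $\mathcal D_0$. These answers are valid for all but $L^3$ sets $I$. Applying the same bound to the loss of the output, we see that its risk is at least $\ell(0)-\Delta/2$ for all but $O(1)$ sets. Since $L^3=o(n^K)$, the expected risk averaged over $I$ is at least $\ell(0)-\Delta/2-o(1)$. ∎

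To use the lemma, we construct a polynomial in $K$ parity bits and $n_0$ other bits. Placing the parity bits on $I$ gives a polynomial with the same degree, norms and risk under each $\mathcal D_I$. Note that $d=O(n^m)$.

### D.2 Proof of Theorem 3

(a) We may assume $\epsilon<1$. Choose $t>0$, a power of two $q$, and a noise rate $\eta$ such that
$$\ell(t)+\frac{1/q+\eta}{\beta}\le\frac\epsilon2 .$$
Let $F(0)=-(q-1)t$ and $F(k)=t$ for $k\ne0$, so that $F$ has mean zero. Put $r_0=qt+1$. None of these choices depends on $p$ or $\kappa$.

Apply Theorem 5 with $\zeta=\epsilon/2$ and $\delta=c/(4\kappa)$. The resulting polynomial satisfies $\|Q\|_p\le r_0$. The margin $Y\chi F(U)$ equals $t$ unless $U=0$ or the label is flipped. Since $\ell$ is $1$-Lipschitz and at most $1/\beta$,
$$R(Q)\le\mathbb E\,\ell(Y\chi F(U))+\zeta\le\epsilon .$$
Thus $\mathrm{OPT}_p\le\epsilon$ under every $\mathcal D_I$ for $m=\lfloor2\delta K\rfloor$. A cost of $O(d^\kappa)$ is $O(n^{cK/2})$, which Lemma 6 excludes for large $K$.

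(b) Use the construction of (a) with $\epsilon=\ell(0)/2$. Choose an integer $j\ge0$ with $2^{-j/2}r_0\le r$. Multiply $Q$ by the indicator that $j$ further bits all equal $1$. The product $Q'$ has $\|Q'\|_p\le r$ and, for large $K$, degree at most $m$. Its risk satisfies
$$R(Q')\le\ell(0)-2^{-j}\ell(0)/2.$$
A learner with excess risk $\epsilon_0=2^{-j}\ell(0)/4$ and cost $O(d^\kappa)$ would therefore contradict Lemma 6. The number $\epsilon_0$ depends on neither $p$ nor $\kappa$. ∎

### D.3 Proof of Theorem 2

For the first claim, fix $\kappa$. Take $Q$ as in part (b) above, with $p=1$, before the final substitution of Appendix C.4. Its $L_2$ norm is finite and is unaffected by that substitution. Choose $j$ with $2^{-j/2}\|Q\|_2\le r$, and then make $K$ large. The argument of (b) gives $\kappa_2(\epsilon)\ge\kappa$ for all $\epsilon\le2^{-j}\ell(0)/4$.

Now let $\alpha=\infty$. Then $\ell=1/2-\varphi$, where
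$$\varphi(z)=\operatorname{sign}(z)\big(1/2-\sigma(-|z|)\big).$$
For odd $N$, let $S=\xi_1+\dots+\xi_N$ and $\chi=\prod_k\xi_k$. Put
$$\mu_N=\mathbb P(\xi_1+\dots+\xi_{N-1}=0)\ge(2N)^{-1/2}.$$
Averaging over $\xi_N$ shows that $|\mathbb E\,\chi\operatorname{sign}(S)|=\mu_N$, and that every atom of $S$ has mass at most $\mu_N$. Hence
$$|\mathbb E\,\chi\varphi(3S)|\ge\frac{\mu_N}2-2\mu_N\sum_{k\ge1}e^{-3k}\ge\frac{\mu_N}4 .$$

For large $N$, let $j=\lceil\log_2(9N/r^2)\rceil$. Realize each $\xi_k$ as a product of $j$ input bits, so that $K=Nj$. Let $E$ be the event that $j$ further bits all equal $1$. Put $Q=\pm3S\,\mathbf 1_E$, with the sign that makes $\mathbb E\chi\varphi(Q)$ positive. Then $\|Q\|_2\le r$ and $\deg Q\le m:=2j$. With $\eta=1/4$,
$$R(Q)\le\frac12-\frac{2^{-j}\mu_N}8\le\frac12-c'N^{-3/2},$$
where $c'>0$ depends only on $r$.

Given a small $\epsilon$, take the largest odd $N$ with $c'N^{-3/2}\ge2\epsilon$. Lemma 6 with $\Delta=\epsilon$ gives
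$$\kappa_2(\epsilon)\ge\frac{cNj-2}{2j}=\Omega(\epsilon^{-2/3}).\qquad∎$$
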